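# EQUIDISTRIBUTION OF THE SHORTEST-INTERVAL ESTIMATOR OVER THE MODAL SET

Claude

*Autonomous unpublished manuscript*

Let $\theta(n)$ be a point of the shortest interval containing $r(n)+1$ of the first $n$ observations from a density with modal set $M$. Sager (1975) showed that the limit points of $\theta(n)$ lie between $\inf M$ and $\sup M$. We ask how a single sequence $\theta(1),\theta(2),\dots$ divides its time among the points of $M$. Suppose that $M$ is bounded, with positive measure and null boundary, that $r(n)$ and $n/r(n)$ increase to infinity, and that $r(n)/(\log n)^5\to\infty$. Then the sequence is almost surely uniformly distributed over $M$ if and only if $\kappa=\liminf \log(n/r(n))/\log\log n$ is infinite. For finite $\kappa$, the upper frequency of visits to a neighborhood of an interior point of $M$ tends to $1-e^{-4/\kappa}$ as the neighborhood shrinks. A corresponding criterion is obtained for finitely many modes of power type. It gives the visiting frequencies of tied modes, and an almost sure central limit theorem with ordinary instead of logarithmic averages.

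*Key words and phrases.* Mode, modal set, equidistribution, almost sure limit theorem, hypercontractivity.

## 1. Introduction

Sager (1975), extending Venter (1967), proved a consistency theorem for the shortest-interval estimator which does not require a unique mode. When there are several modes, it confines the estimator asymptotically to their convex hull and says nothing about its motion there. We determine, for plateaus and for peaks of power type, when the successive estimates have limiting frequencies and what these are.

One might expect that such frequencies never exist. By the arcsine law, the proportion of the first $n$ sample means which exceed the population mean does not converge. The shortest interval behaves differently, because a small proportion of new observations can move it elsewhere.

Let $F$ be absolutely continuous, with density $f$, and let $[c,d]\subset[-\infty,\infty]$. Lebesgue measure is denoted by $|\cdot|$. The first definition is Sager's, restricted to a finite maximum.

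**DEFINITION 1.1.** A set $M\subset[c,d]$ is the modal set on $[c,d]$, with height $f_0\in(0,\infty)$, if $f=f_0$ on $M$, $f<f_0$ elsewhere in $[c,d]$, and $\sup_{[c,d]-U}f<f_0$ for every open $U\supset M$. We put $g=1-f/f_0$ on $[c,d]$ and $g=1$ elsewhere.

**DEFINITION 1.2.** We distinguish two cases.

(a) $F$ has a *plateau* if $M$ is bounded, $|M|>0$ and $|\partial M|=0$. In this case put $k=\infty$ and $1/k=0$.

(b) $F$ has *peaks of order* $k\in(0,\infty)$ if $M=\{\theta_1,\dots,\theta_p\}$, the limits $a_i^\pm=\lim_{x\downarrow0}g(\theta_i\pm x)/x^k$ exist in $(0,\infty]$, and at least one of them is finite.

Infinite values of $a_i^\pm$ allow for sharper peaks, jumps and boundary modes. We assume throughout that (a) or (b) holds.

Let $Y_1<\dots<Y_n$ be the first $n$ terms, in increasing order, of one infinite random sample from $F$. Put $I_j=[Y_j,Y_{j+\lfloor r(n)\rfloor}]$, and call $j$ *admissible* if $I_j$ is defined and lies in $[c,d]$. Let $K(n)$ be the admissible index which minimizes $|I_j|$, and let $\theta(n)$ be any point of $I_{K(n)}$. If no index is admissible, $\theta(n)$ is arbitrary. We assume throughout that the real numbers $r(n)$ satisfy

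$$r(n)\text{ is eventually nondecreasing},\qquad r(n)/(\log n)^5\to\infty, \tag{1.1}$$

$$N(n)=n\,r(n)^{-1-1/(2k)}\text{ is eventually nondecreasing},\qquad N(n)\to\infty. \tag{1.2}$$

Put

$$L(n)=\log N(n),\qquad \beta(n)=(2r(n)L(n))^{1/2},\qquad \delta(n)=\beta(n)^{-1/k},\qquad \kappa=\liminf_{n\to\infty}\frac{L(n)}{\log\log n}.$$

For example, $r(n)=An^\nu$ satisfies (1.1) and (1.2), with $\kappa=\infty$, if $0<\nu<1$ for a plateau and if $0<\nu<2k/(1+2k)$ for peaks.

**DEFINITION 1.3.** For peaks, let $\mathcal X=\{1,\dots,p\}\times\mathbb R$. Put $x_n(i,z)=\theta_i+\delta(n)z$, and $\xi_n(x)=(i,(x-\theta_i)/\delta(n))$, where $\theta_i$ is a mode nearest to $x$. Let $V(i,z)=a_i^\pm|z|^k$ for $\pm z>0$, and $V(i,0)=0$.

For a plateau, let $\mathcal X=\mathbb R$, let $x_n$ and $\xi_n$ be the identity, and let $V=0$ on $M$ and $V=\infty$ elsewhere.

In both cases, let $\Lambda=\int e^{-V}$, let $\mu$ be the distribution on $\mathcal X$ with density $e^{-V}/\Lambda$, and let $\mu_n$ be the empirical distribution of the points $\xi(m)=\xi_m(\theta(m))$, $m\le n$.

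For a plateau, then, $\mu$ is uniform on $M$ and $\mu_n$ is the empirical distribution of the estimates themselves. Section 2 shows that $\mu_n\to\mu$ when $\kappa=\infty$. Section 3 shows that $\mu_n$ does not converge when $\kappa<\infty$, and measures the failure for a plateau.

## 2. Equidistribution

**THEOREM 2.1.** *Let $F$ have a plateau or peaks of order $k$, and let (1.1) and (1.2) hold. If $\kappa=\infty$, then $\mu_n$ converges weakly to $\mu$ with probability one.*

**PROOF.** We replace the lengths $|I_j|$ by a Gaussian process, prove a strong law for the times at which that process crosses a high barrier, and express the position of the shortest interval through such crossings. The assumption $\kappa=\infty$ is not used before Lemma 2.4.

We often suppress the argument $n$. The letter $C$ denotes constants independent of $n$, and assertions about the sample are meant with probability one for large $n$. Put $h=r/n$. By (1.1) and (1.2), for large $n\le m$,

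$$1\le \frac{r(m)}{r(n)}\le\frac mn,\qquad 1\le\frac{h(n)}{h(m)}\le\frac mn,\qquad 0\le L(m)-L(n)\le\log\frac mn. \tag{2.1}$$

Also $\delta/h=N(2L)^{-1/(2k)}$, so $\log(\delta/h)\sim L$. Let $\psi(b)=(2\pi)^{-1/2}be^{-b^2/2}$, and define $u=u(n)>1$ by $\psi(u)=h/(f_0\delta)$. Then $u^2\sim2L=O(\log n)$, $u\sqrt r\sim\beta$, and

$$\psi(u+s/u)=\psi(u)(1+s/u^2)\exp\{-s-s^2/(2u^2)\}. \tag{2.2}$$

We use three known results.

(A) (Komlós, Major and Tusnády (1975).) Let $U_j=F(Y_j)$. The sample may be constructed together with a Brownian sheet $W$ so that, with probability one,
$$\#\{j:U_j\le v\}=nv+W(v,n)-vW(1,n)+O(\log^2n)\quad\text{uniformly in }v\in[0,1].$$

(B) (Pickands (1969); Leadbetter, Lindgren and Rootzén (1983), Chapter 12.) Let $Z$ be the centered stationary Gaussian process with covariance $(1-|t|)_+$. For fixed $T>0$, $P[\max_{[0,T]}Z>b]\sim T\psi(b)$ as $b\to\infty$. If $T,b\to\infty$ and $T\psi(b)\to\tau\in(0,\infty)$, then $P[\max_{[0,T]}Z\le b]\to e^{-\tau}$.

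(C) (Nelson (1973); Janson (1997), Chapters 4 and 5.) Let $W'$ and $W''$ be jointly Gaussian Brownian motions with cross covariance $\rho\min(s,t)$, $0\le\rho\le1$. For square integrable functionals $\phi$ of $W'$ and $\chi$ of $W''$,
$$|E\phi\chi|\le\|\phi\|_{1+\rho}\|\chi\|_{1+\rho},\qquad |\operatorname{Cov}(\phi,\chi)|\le\rho\|\phi\|_2\|\chi\|_2 .$$

The Brownian motions $n^{-1/2}W(\cdot,n)$ form a Markov chain, and (C) applies to its terms at times $n\le m$ with $\rho=(n/m)^{1/2}$. Put
$$Z_n(v)=r^{-1/2}\{W(v+h,n)-W(v,n)\}.$$
Then $Z_n(ht)$, as a function of $t$, is the process in (B). For admissible $j$, let $g_j$ be the average of $g$ over $I_j$, and put
$$\zeta_j=\sqrt r\,\log\frac{h}{f_0|I_j|}+\frac{hW(1,n)}{\sqrt r}.$$
Thus $K(n)$ maximizes $\zeta_j$.

**LEMMA 2.1.** *With probability one, the following hold for large $n$, with uniform error terms.*

(a) *Every subinterval of $[0,1]$ of length $2h$ contains more than $r+1$ of the $U_j$.*

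(b) *Every subinterval of $[0,1]$ of length $4n^{-1}\log n$ contains some $U_j$, and $Z_n$ varies by $o(1/u)$ on it.*

(c) *For admissible $j$, $\ \zeta_j=Z_n(U_j)+\sqrt r\log(1-g_j)+o(1/u)$.*

**PROOF.** Gaussian tail bounds on the grid $i/n$, the reflection principle between grid points, and the Borel–Cantelli lemma give

$$|W(v,n)-W(v',n)|\le C\{(n|v-v'|\log n)^{1/2}+\log n\},\qquad v,v'\in[0,2]. \tag{2.3}$$

By (A) and (2.3), an interval of length $D\le2h$ contains $nD+O((r\log n)^{1/2})$ of the $U_j$. This proves (a). The probability that some uniform spacing exceeds $4n^{-1}\log n$ is at most $(n+1)n^{-4}$. The variation in (b) is $O(r^{-1/2}\log n)$ by (2.3). This proves (b).

Let $D_j=|F(I_j)|=f_0(1-g_j)|I_j|$. By (a), $D_j\le2h$, and hence $nD_j-r=O((r\log n)^{1/2})$. A second application of (A) and (2.3) gives
$$nD_j-r=-\sqrt r\,Z_n(U_j)+hW(1,n)+O(r^{1/4}\log^{3/4}n+\log^2n).$$
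Moreover $\sqrt r\log(D_j/h)=(nD_j-r)/\sqrt r+O(r^{-1/2}\log n)$. Substitution in the definition of $\zeta_j$ yields (c), since the total error is $o((\log n)^{-1/2})$ by (1.1). ∎

We need two facts about the term $\log(1-g_j)$. Let $\mathcal O$ be the interior of $M$ for a plateau. For peaks, let it be the union of the open half-lines $\{(i,z):\pm z>0\}$ with $a_i^\pm<\infty$. If $A\subset\mathcal O$ is a nondegenerate compact interval, then $\beta\, g\circ x_n\to V$ uniformly on a neighborhood of $A$. Hence $|F(x_n(A))|\sim f_0\delta|A|$, which is of larger order than $h$. By Lemma 2.1(a), every $j$ with $Y_j\in x_n(A)$ is admissible, and uniformly in such $j$,

$$|I_j|\le4h/f_0=o(\delta),\qquad u\sqrt r\log(1-g_j)=-V(\xi_n(Y_j))+o(1). \tag{2.4}$$

Next divide $[0,1]$ into *cells* $J_i=[ih,(i+1)h)\cap[0,1]$. Put
$$\gamma_i=\inf\{g(x):x\in[c,d],\ ih\le F(x)\le(i+3)h\},$$
with $\gamma_i=1$ if the set is empty. If $j$ is admissible and $U_j\in J_i$, then $g_j\ge\gamma_i$ by Lemma 2.1(a). We have

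$$\#\{i:\gamma_i<t\}\le C(1+t^{1/k}/h)\qquad\text{for all }t>0. \tag{2.5}$$

This is trivial for a plateau, and for $t$ bounded away from zero. For peaks and small $t$, the set $\{g<t\}$ lies in $p$ subintervals of $[c,d]$ of length $O(t^{1/k})$, and (2.5) follows because $f\le f_0$ there.

We now consider the dependence on $n$. For a set $S$ of positive integers, let $w(S)=\sum_{n\in S}1/n$.

**LEMMA 2.2.** *Let $B$ be a set of integers in $[n_0,n_0e^T]$. For $n\in B$, let $E_n$ be an event determined by $W(\cdot,n)$, with $P(E_n)\le q<1$. Let $S=\{n\in B:E_n\text{ occurs}\}$. Then for all integers $m\ge1$,*
$$E\,w(S)^m\le m!\,\eta^{m-1}E\,w(S),\qquad\text{where}\quad \eta=\Big(1+\frac1{n_0}\Big)\Big(\frac1{n_0}+\int_0^Tq^{\tanh(s/4)}ds\Big).$$

**PROOF.** Let $n\le n'$, $s=\log(n'/n)$ and $\rho=e^{-s/2}$. Let $\phi$ and $\chi$ be functionals of $W(\cdot,n)$ and $W(\cdot,n')$ which vanish off $E_n$ and $E_{n'}$. By (C) and Hölder's inequality,
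$$|E\phi\chi|\le q^{2/(1+\rho)-1}\|\phi\|_2\|\chi\|_2=q^{\tanh(s/4)}\|\phi\|_2\|\chi\|_2 .$$
So the transition operator between these times, multiplied on the two sides by the indicators of $E_n$ and $E_{n'}$, has $L^2$ norm at most $q^{\tanh(s/4)}$. For $n_1\le\dots\le n_m$, the Markov property now gives
$$P(E_{n_1}\cap\dots\cap E_{n_m})\le\{P(E_{n_1})P(E_{n_m})\}^{1/2}\prod_{i<m}q^{\tanh(\frac14\log(n_{i+1}/n_i))}.$$
Bound the first factor by $\frac12P(E_{n_1})+\frac12P(E_{n_m})$, divide by $n_1\cdots n_m$, and sum. In the first half, sum successively over $n_m,\dots,n_2$. In the second, sum over $n_1,\dots,n_{m-1}$. Comparison with the integral shows that each of these sums is at most $\eta$. Since there are at most $m!$ orderings, the lemma follows. ∎

For fixed $T$, the integral in $\eta$ is asymptotic to $4/\log(1/q)$ as $q\to0$.

**LEMMA 2.3.** *Let $S_1,S_2,\dots$ be finitely many independent sets of the kind in Lemma 2.2, with the same $B$ and $q$, and let $S$ be their union.*

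(a) *If $\sum_jE\,w(S_j)\le a$, then for $x>0$,*
$$P[\,|w(S)-E\,w(S)|>2(a\eta x)^{1/2}+\eta x\,]\le2e^{-x}.$$

(b) *If $\sum_jP[n\in S_j]\ge R$ for every $n\in B$, then*
$$P[w(B-S)\ge\varepsilon]\le\exp\{-(R\varepsilon-2w(B))/(4\eta)\}.$$

**PROOF.** Let $\mathcal F_j=\sigma(S_1,\dots,S_j)$. The martingale differences of $w(S)$ are $\Gamma_j-E(\Gamma_j\mid\mathcal F_{j-1})$, where
$$\Gamma_j=E\{w(S_j-\textstyle\bigcup_{i\ne j}S_i)\mid\mathcal F_j\}\in[0,w(S_j)].$$
For $|\lambda|<1/\eta$, the conditional log moment generating function of the $j$th difference is at most
$$E(e^{\lambda\Gamma_j}-1-\lambda\Gamma_j\mid\mathcal F_{j-1})\le\frac{\lambda^2\eta\,E\,w(S_j)}{1-|\lambda|\eta},$$
by Lemma 2.2. Hence $\log Ee^{\lambda(w(S)-Ew(S))}\le a\eta\lambda^2/(1-|\lambda|\eta)$, and Chernoff's bound gives (a).

For (b), put $\Delta_j=w(S_j-\bigcup_{i<j}S_i)$ and $e_j=E(\Delta_j\mid\mathcal F_{j-1})$. Lemma 2.2, applied to the part of $B$ not yet covered, gives $E(\Delta_j^2\mid\mathcal F_{j-1})\le2\eta e_j$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain $E(e^{-\Delta_j/(2\eta)}\mid\mathcal F_{j-1})\le e^{-e_j/(4\eta)}$. Therefore
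$$E\exp\Big\{\sum_j(e_j-2\Delta_j)/(4\eta)\Big\}\le1 .$$
Now $\sum e_j\ge R\,w(B-S)$ and $\sum\Delta_j\le w(B)$, so Markov's inequality gives (b). ∎

**LEMMA 2.4.** *Let $\kappa>0$. Let $b_n\ge u-C/u$ be nonrandom step functions on $[0,1]$, with the value $\infty$ allowed. Let $E_n$ be the event that $Z_n>b_n$ somewhere, and suppose that*
$$\alpha=\limsup_n\sum_iP[Z_n>b_n\text{ somewhere in }J_i]<\infty .$$
*Fix $T,T'>0$, and let $B_l$ consist of the integers in $(e^{lT'},e^{lT'+T}]$. Then, with probability one,*

$$\limsup_l\Big|\sum_{n\in B_l}\frac{1_{E_n}-P(E_n)}n\Big|\le\frac4\kappa+\Big(\frac{32T\alpha}\kappa\Big)^{1/2}. \tag{2.6}$$

*If $\kappa=\infty$, then $n^{-1}\sum_{m\le n}(1_{E_m}-P(E_m))\to0$ with probability one.*

**PROOF.** Let $n_0=\min B_l$ and $H=h(n_0)$, and divide $[0,1]$ into *strips* $[iH,(i+1)H)$. For $n\in B_l$, a crossing of $b_n$ in the $i$th strip depends only on the increments of $W(\cdot,n)$ over $[iH,(i+2)H]$.

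Fix an integer $s\ge2$, and delete the strips whose indices are congruent to $i_0$ modulo $s$. The rest form runs of at most $s-1$ strips. The sets of times $n\in B_l$ at which the different runs contain a crossing are independent. Let $S^{(i_0)}$ be their union.

By (B), (2.1) and (2.2), a run contains a crossing at time $n$ with probability at most $C\psi(u(n))$. We may therefore take $\log(1/q)\sim L(n_0)$, and then $\eta\sim4/L(n_0)$. Each cell meets at most two strips, so we may take $a=2T\alpha+o(1)$.

Apply Lemma 2.3(a) with $x=(1+\varepsilon)\log l$. Since $\log l\sim\log\log n_0$, we have $\limsup\eta x\le4(1+\varepsilon)/\kappa$. By the Borel–Cantelli lemma, and on letting $\varepsilon\downarrow0$, the right side of (2.6) bounds $\limsup_l|w(S^{(i_0)})-E\,w(S^{(i_0)})|$ for each $i_0$.

Let $S=\{n\in B_l:E_n\text{ occurs}\}$. It contains every $S^{(i_0)}$, and each of its elements belongs to at least $s-1$ of them. Hence
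$$0\le w(S)-s^{-1}\sum_{i_0}w(S^{(i_0)})\le w(B_l)/s .$$
Letting $s\to\infty$ proves (2.6).

If $\kappa=\infty$, take $T'=T$. The weights $1/n$ vary by a factor of at most $e^T$ on $B_l$, so (2.6) gives $|\sum_{B_l}(1_{E_n}-P(E_n))|\le(T+o(1))\#B_l$. An incomplete last block has at most $Tn+1$ terms. The averages in question therefore have upper limit at most $2T$ in absolute value, and $T$ is arbitrary. ∎

We return to the theorem. It suffices to prove that $\liminf\mu_n(G)\ge\mu(G)$ with probability one whenever $G\subset\mathcal X$ is a finite union of open intervals with rational endpoints.

Fix $0<\varepsilon<\frac14$, and choose $y>0$ with $\exp(-\frac12\Lambda e^{y-1})<\varepsilon$. Let $t$ be a large integer and $\varepsilon'$ a small positive number, both to be chosen below. The closure of $\{V\le t+1\}$ is compact, and its boundary and its part outside $\mathcal O$ are compact null sets. We can therefore cover it by finitely many disjoint nondegenerate compact intervals $A_l\subset\mathcal O$ and a finite union $A'$ of open intervals, in such a way that:

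- $|A'|<\varepsilon'$, and $A'$ contains the endpoints of every $A_l$;
- each $A_l$ is contained in $G$ or disjoint from $G$;
- $|V-V_l|<\varepsilon$ on $A_l$, for some constant $V_l$.

For large $t$ and small $\varepsilon'$ we have $\mu(\bigcup A_l)>1-\varepsilon$. The set $A'\cup\bigcup A_l$ is open, so Definitions 1.1 and 1.2 give, for large $n$,

$$\{x:\beta g(x)<t\}\subset x_n\big(A'\cup\textstyle\bigcup_l A_l\big). \tag{2.7}$$

First consider the intervals $I_j$ which start in some $x_n(A_l)$. Put
$$X_l(n)=u\big(\sup\nolimits_{F(x_n(A_l))}Z_n-u\big)-V_l .$$
By Lemma 2.1 and (2.4), eventually

$$\big|\max\{u(\zeta_j-u):Y_j\in x_n(A_l)\}-X_l(n)\big|<2\varepsilon. \tag{2.8}$$

The sets $F(x_n(A_l))$ are eventually more than $h$ apart, so the $X_l(n)$ are independent for each large $n$. By (B) and (2.2), they converge in distribution to independent variables $X_l$ with
$$P[X_l\le s]=\exp(-\lambda_le^{-s}),\qquad\lambda_l=|A_l|e^{-V_l}.$$
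Apply Lemma 2.4 to the events $\bigcup_l[X_l(n)>s_l]$ with rational $s_l$. Here $\alpha<\infty$, since $O(\delta/h)$ cells contribute $O(\psi(u))$ each. It follows that, with probability one, the empirical distribution of the vectors $(X_l(m))_l$, $m\le n$, converges weakly to the distribution of $(X_l)_l$.

Now consider the remaining admissible $j$. Put $\pi_i=0$ if $[ih,(i+3)h]$ meets $F(x_n(A')\cap[c,d])$, and $\pi_i=\max(t,\beta\gamma_i)$ otherwise. We claim that $\beta g_j\ge\pi_i$ when $U_j\in J_i$. Indeed, if $\pi_i\ne0$, then $I_j$ misses $x_n(A')$, and so contains no endpoint of any $x_n(A_l)$. Since it starts outside these intervals, it misses them all. Thus $\beta g\ge t$ on $I_j$ by (2.7), and the claim follows.

Let $E_n$ be the crossing event for the barrier equal to $u+(\frac12\pi_i-y)/u$ on $J_i$. Eventually $u\sqrt r\ge\beta/2$, so Lemma 2.1(c) shows that, off $E_n$,

$$u(\zeta_j-u)\le-y+o(1)\qquad\text{for all the remaining }j. \tag{2.9}$$

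By (B) and (2.2), the probability of a crossing in $J_i$ is at most $4e^y\psi(u)e^{-\pi_i/4}$. At most $f_0\delta\varepsilon'/h+O(1)$ cells have $\pi_i=0$. Grouping the others by the integer part of $\pi_i$ and using (2.5), we find
$$\alpha\le C_0e^y\Big(\varepsilon'+\sum_{m\ge t}(m+1)^{1/k}e^{-m/4}\Big),$$
where $C_0$ depends only on $F$ and $[c,d]$. Choose $t$ and $\varepsilon'$ so that this is less than $\varepsilon$. By Lemma 2.4, the events $E_n$ occur with upper frequency at most $\varepsilon$.

Suppose that $n$ is large, that $E_n$ fails, and that

$$\max_{A_l\subset G}X_l(n)>\max\Big\{1-y,\ 4\varepsilon+\max_{A_l\not\subset G}X_l(n)\Big\}. \tag{2.10}$$

By (2.8) and (2.9), $Y_{K(n)}\in x_n(A_l)$ for some $A_l\subset G$. Then $\xi(n)\in G$ by (2.4).

Let $\lambda=\sum\lambda_l$ and $\lambda_G=\sum_{A_l\subset G}\lambda_l$. Condition (2.10) defines an open set of vectors. Its lower frequency is therefore at least its probability under the distribution of $(X_l)_l$, which is at least
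$$\frac{\lambda_G}{\lambda_G+e^{4\varepsilon}(\lambda-\lambda_G)}-\exp(-\lambda e^{y-1}).$$
Since $\frac12\Lambda\le\lambda\le e^\varepsilon\Lambda$ and $\lambda_G\ge e^{-\varepsilon}\Lambda(\mu(G)-\varepsilon)$, we conclude that
$$\liminf\mu_n(G)\ge e^{-6\varepsilon}(\mu(G)-\varepsilon)-2\varepsilon .$$
Letting $\varepsilon\downarrow0$ proves the theorem. ∎

**COROLLARY 2.1.** *Let $F$ have a plateau, and let (1.1) and (1.2) hold with $\kappa=\infty$. With probability one, $\theta(1),\theta(2),\dots$ is uniformly distributed over $M$, and $n^{-1}\sum_{m\le n}\theta(m)$ converges to the centroid of $M$.*

The last assertion uses the almost sure boundedness of $\theta(n)$, which follows from the conclusion $\inf M\le\liminf\theta(n)\le\limsup\theta(n)\le\sup M$ of Sager's Theorem 2.1.

**COROLLARY 2.2.** *Let $F$ have peaks of order $k$, and let (1.1) and (1.2) hold with $\kappa=\infty$. With probability one, the frequency with which $\theta_i$ is the mode nearest to $\theta(n)$ exists and is proportional to $(a_i^-)^{-1/k}+(a_i^+)^{-1/k}$.*

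Thus interior modes with $f''(\theta_i)<0$ share the estimates in proportion to $|f''(\theta_i)|^{-1/2}$.

**COROLLARY 2.3.** *Let $M=\{\theta\}$, where $c<\theta<d$ and $f''(\theta)<0$. Let $r(n)=An^\nu$ with $A>0$ and $0<\nu<\frac45$. With probability one, for all $x$,*
$$\frac1n\#\big\{m\le n:\{(2-\tfrac52\nu)\,r(m)\log m\}^{1/4}(\theta(m)-\theta)\le x\big\}\to\Phi\big(x\,\{|f''(\theta)|/f(\theta)\}^{1/2}\big),$$
*where $\Phi$ is the standard normal distribution function.*

We compare these results with earlier work. If frequencies are replaced by probabilities in the last part of the proof, Lemma 2.4 is not needed, and we find that $\xi(n)$ converges in distribution to $\mu$ for every value of $\kappa$. That part is an extreme value argument in the manner of Bickel and Rosenblatt (1973). Limit distributions for other choices of $r(n)$ are discussed by Venter (1967) and, for $r(n)=1$, by Bayramoglu (2026). Jiang and Kpotufe (2016) estimate modal sets themselves by nearest neighbor methods. None of these results concerns frequencies along one sample sequence.

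The almost sure limit theorems of Brosamler (1988) and Schatte (1988) for sums, and of Cheng, Peng and Qi (1998) for maxima, do concern one sequence, but use logarithmic averages. See Berkes and Csáki (2001) for a general theory. Ordinary averages are possible here because the position of the maximum is sensitive to small perturbations. The use of hypercontractivity to prove such sensitivity for Gaussian fields is developed by Chatterjee (2008), following Talagrand. Lemma 2.2 combines that idea with Kac's method for the moments of occupation times.

## 3. Long stays

We keep the notation of Section 2. For a plateau, $\kappa=\infty$ is the condition $\log(1/h)/\log\log n\to\infty$, under which Csörgő and Révész (1979) and Stute (1982) found the almost sure size of the largest increments of Wiener and empirical processes. We show that it cannot be weakened in Theorem 2.1, although convergence in distribution does not require it.

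**THEOREM 3.1.** *Let $F$ have a plateau or peaks of order $k$, and let (1.1) and (1.2) hold.*

(1) *If $\kappa<\infty$, then with probability one $\mu_n$ has no weak limit.*

(2) *If $F$ has a plateau and $x$ is an interior point of $M$, then with probability one*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\#\{m\le n:|\theta(m)-x|<\varepsilon\}=1-e^{-4/\kappa}.$$
*The right side is read as $1$ if $\kappa=0$ and as $0$ if $\kappa=\infty$.*

**PROOF.** We first show that the estimator sometimes stays in one place while the sample grows by a fixed factor.

**LEMMA 3.1.** *Let $\kappa<\infty$, and let $G\subset\mathcal O$ be a nonempty open interval. For all sufficiently small $\sigma>0$, with probability one there are infinitely many $n$ such that $\xi(m)\in G$ for all $m\in[n,ne^\sigma]$. For a plateau this holds whenever $\kappa\sigma<4$.*

**PROOF.** Choose nondegenerate compact intervals $A$ and $A^*\subset G$, with $A$ in the interior of $A^*$. For large $n$ and $n\le m\le ne^\sigma$, (2.1) gives $1\le\delta(n)/\delta(m)\le e^{\sigma/k}$. For peaks, take $\sigma$ so small that $2\kappa\sigma<4$ and that $\xi_m(x_n(A^*))$ stays in a fixed compact subinterval of $G$. For a plateau the latter property is automatic.

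Let $n_l=\lceil e^{l(\sigma+1)}\rceil$ and $m_l=\lfloor n_le^\sigma\rfloor$. In what follows, $h,r,L,N,\delta,J_i$ and $\gamma_i$ refer to $n=n_l$. Fix $\varepsilon>0$ and put $b=((2+\varepsilon)L)^{1/2}$. Place $e^{(1+o(1))L}$ points in $F(x_n(A))$ at mutual distances at least $h$. Define two events:

- $\Omega_l'$: for one of these points $v$, we have $Z_m(v)\ge b+1$ for all $m\in[n_l,m_l]$.
- $\Omega_l''$: we have $Z_m(v)\le b+\sqrt r\,\gamma_i$ for all $m\in[n_l,m_l]$, all $i$, and all $v\in J_i$ outside the interior of $F(x_n(A^*))$.

For large $l$ they depend on increments of $W$ over disjoint ranges of $v$, and so are independent. Put $\Omega_l=\Omega_l'\cap\Omega_l''$.

Suppose that $\Omega_l$ occurs with $l$ large, and consider the sample of size $m\in[n_l,m_l]$. By Lemma 2.1 and (2.4), some admissible $j$ has $\zeta_j\ge b+1-o(1)$. Since $h(m)\le h$ and $r(m)\ge r$, every admissible $j$ with $Y_j\notin x_n(A^*)$ has $\zeta_j\le b+o(1)$. Hence $Y_{K(m)}\in x_n(A^*)$, and $\xi(m)\in G$ by (2.4). It remains to show that infinitely many $\Omega_l$ occur.

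By scaling of the Brownian sheet, the supremum of $Z_m(v)$ over $v\in J_i$ and $m\in[n_l,m_l]$ has mean at most a constant $C_1$. By the inequality of Borell (1975), it exceeds $C_1+s$ with probability at most $e^{-s^2/2}$ for $s>0$. Using (2.5), we obtain
$$1-P(\Omega_l'')\le e^{-(b-C_1)^2/2}\sum_ie^{-r\gamma_i^2/2}\le CNe^{-(b-C_1)^2/2}\to0 .$$

Put $t_m=m/h(m)$ and $\tau_l=\log(t_{m_l}/t_{n_l})$. By (2.1),

$$\tau_l\le\sigma+\log\{h(n_l)/h(m_l)\}\le2\sigma. \tag{3.1}$$

For $m\le m'$, the covariance of $Z_m(v)$ and $Z_{m'}(v)$ is $(t_m/t_{m'})^{1/2}$. So for fixed $v$ these variables are distributed as values of $W_0(t)/\sqrt t$ at points of $[1,e^{\tau_l}]$, where $W_0$ is a Brownian motion. They are all at least $b+1$ if $W_0$ stays within $1$ of the path $\varphi(t)=(b+2)\min(t,\sqrt t)$ on $[0,e^{\tau_l}]$. By the Cameron–Martin formula and symmetry, this has probability at least
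$$P\Big[\max_{[0,e^{2\sigma}]}|W_0|\le1\Big]\exp\Big\{-\tfrac12\int_0^{e^{\tau_l}}\varphi'(t)^2dt\Big\},$$
and the integral equals $(b+2)^2(1+\tau_l/4)$. The chosen points give independent trials. Hence, for large $l$,

$$P(\Omega_l)\ge\exp\{-L(n_l)(\tau_l/4+\varepsilon(1+\sigma))\}. \tag{3.2}$$

Put $\sigma^*=2\sigma$ for peaks and $\sigma^*=\sigma+\varepsilon$ for a plateau. Take $\varepsilon$ so small that
$$\omega=(\kappa+\varepsilon)(\sigma^*/4+\varepsilon(1+\sigma))<1 .$$
Since $L$ is eventually nondecreasing, there are infinitely many $Q$ with $L(n_Q)\le(\kappa+\varepsilon)\log Q$. For such $Q$, all but $O(\log Q)$ of the indices $l<Q$ have $\tau_l\le\sigma^*$. For peaks this is (3.1). For a plateau $h=1/N$, so the logarithms in (3.1) sum over $l<Q$ to at most $L(n_Q)+O(1)$. Thus (3.2) gives $\sum_{l<Q}P(\Omega_l)\ge\frac12Q^{1-\omega}$ for infinitely many $Q$, and $\sum P(\Omega_l)=\infty$.

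Finally, the Markov property and (C) give, for large $l<l'$,
$$\operatorname{Cov}(1_{\Omega_l},1_{\Omega_{l'}})\le(m_l/n_{l'})^{1/2}\{P(\Omega_l)P(\Omega_{l'})\}^{1/2}\le Ce^{-(l'-l)/2}\{P(\Omega_l)+P(\Omega_{l'})\}.$$
The variance of $\sum_{l<Q}1_{\Omega_l}$ is therefore at most a constant times its mean. By Chebyshev's inequality, infinitely many $\Omega_l$ occur with probability one. ∎

To prove (1), take bounded open intervals $G_1,G_2\subset\mathcal O$ with disjoint closures, and a $\sigma$ for which Lemma 3.1 holds for both. Let $\phi$ be bounded and continuous, equal to $1$ on $G_1$ and $0$ on $G_2$. If $\int\phi\,d\mu_n$ converged, the average of $\phi(\xi(m))$ over $n\le m\le ne^\sigma$ would converge to the same limit. But that average equals $1$ infinitely often and $0$ infinitely often.

For (2), the case $\kappa=\infty$ follows from Theorem 2.1. If $\kappa<\infty$, Lemma 3.1 gives $\limsup\mu_n(G)\ge1-e^{-\sigma}$ for every neighborhood $G$ of $x$ and every $\sigma<4/\kappa$. Only the upper bound for $0<\kappa<\infty$ remains.

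Fix $T>1$, $\varepsilon>0$ and a nondegenerate compact interval $A_0\subset\mathcal O$. Let $B_l$ consist of the integers in $(e^l,e^{l+T}]$. Choose $y$ so large that $R=\frac13e^{y-T}|A_0|$ satisfies $R\varepsilon-2T>32/\kappa$. Let $A\subset\mathcal O$ be a short compact interval centered at $x$, and let $G$ be its open middle half. By Lemma 2.1 and (2.4), if $n$ is large and $\theta(n)\in G$, then $Y_{K(n)}\in A$ and $\sup_{F(A)}Z_n\ge\sup_{F(A_0)}Z_n-o(1/u)$. Hence

$$\sup\nolimits_{F(A_0)}Z_n\le u-y/u\qquad\text{or}\qquad\sup\nolimits_{F(A)}Z_n>u-(y+1)/u. \tag{3.3}$$

For the first alternative, take the even-numbered strips of Lemma 2.4 which lie in $F(A_0)$. Their sets of crossing times for the level $u-y/u$ are independent. There are $(1+o(1))f_0|A_0|/(2H)$ such strips, and at each time in $B_l$ each has crossing probability at least $(1+o(1))e^{y-T}H/f_0$. So Lemma 2.3(b) applies with the above $R$ and with $1/\eta\ge(\kappa/4-o(1))\log l$, and its bound is $l^{-2+o(1)}$ or smaller. With probability one, therefore, the times in $B_l$ at which the first alternative holds eventually have weight less than $\varepsilon$.

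For the second alternative, apply Lemma 2.4 with $T'=1$ and $\alpha\le e^{y+1}|A|$. The weight of the corresponding times in $B_l$ has upper limit at most
$$T\alpha+4/\kappa+(32T\alpha/\kappa)^{1/2},$$
which is less than $4/\kappa+\varepsilon$ if $A$ is short enough. Thus, eventually,
$$w\{m\in B_l:\theta(m)\in G\}\le\sigma_1,\qquad\text{where }\sigma_1=4/\kappa+2\varepsilon .$$

The integers in $(ne^{1-T},n]$ lie in a single $B_l$. A subset of $\{1,\dots,n\}$ of weight at most $\sigma_1$ has at most $(n+1)(1-e^{-\sigma_1})$ elements. Consequently
$$\limsup\mu_n(G)\le e^{1-T}+1-e^{-\sigma_1}.$$
Letting $T\to\infty$ and $\varepsilon\downarrow0$ proves the theorem. ∎

**REMARK.** Take $F$ uniform on $[0,1]$ and $r(n)=n/(\log n)^4$. Then $\theta(n)$ is asymptotically uniform in distribution. Nevertheless, for any subinterval, however short, there are almost surely infinitely many $n$ at which more than 63 percent of all the estimates so far lie in that subinterval. The path $\min(t,\sqrt t)$ responsible for this is the one behind the frequency law of Strassen (1964) for partial sums.

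The power $(\log n)^5$ in (1.1) is needed only for Lemma 2.1. Sager's consistency theorem allows smaller $r(n)$, which we have not treated. His choice $r(n)=An^{2k/(1+2k)}$ for convergence rates makes $N(n)$ constant, and so lies just outside (1.2).
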